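# Beyond Sylvester's Law: Counting the Unstable Modes of Practical Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

The local stability of practical Muon is governed by the eigenvalues of $K=\alpha RH$, where $R$ is the derivative of the Newton–Schulz map and $H$ is the curvature. In language models, about 7–8% of the eigenvalues of $R$ are negative. We ask how many modes of $K$ they put beyond the lower stability edge. Sylvester's law of inertia would give the signs if $R$ were self-adjoint, but Frobenius normalization adds one nonsymmetric rank-one term per matrix. This term destroys the law. Under scale invariant normalization, at almost every input, positive definite curvature can produce every conjugation-closed spectrum that contains zero. We then show that large violations are exponentially fragile. For any positive semidefinite $H$, rescale only the curvature along the inputs of the $B$ matrices. Outside a set of scale factors of measure $\varepsilon$, the number of unstable modes matches that of a self-adjoint operator up to $O(B\Lambda(\Lambda+\log(1/\varepsilon)))$, apart from modes adjacent to an edge. Here $\Lambda$ is the logarithm of the spectral range. The error is independent of dimension, and its order is optimal. The self-adjoint count is controlled by the pairs of singular values whose order the polynomial reverses. In particular, the observed 7–8% is a rank correlation, with value $1/12$ when input and output orders are uncorrelated.

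## 1 Introduction

For gradient descent with a symmetric preconditioner, the signs of the modes are easy to count. If $R$ is symmetric and $H\succ0$, then $RH$ has exactly as many negative eigenvalues as $R$. This is Sylvester's law of inertia. We ask what replaces it for Muon.

Muon normalizes a momentum matrix, called the proposal, and applies five polynomial steps to its singular values (Jordan et al., 2024). Anonymous (2026) showed that a real eigenvalue of $\alpha RH$ is stable between two edges, and that this polynomial can push a mode past the lower one. That work reports two kinds of evidence. A survey finds tens of thousands of negative eigenvalues of $R$ per matrix. Arnoldi searches under Gauss–Newton curvature find individual modes beyond the lower edge. Sylvester's law connects the two when all singular values are equal. At other proposals, it has been unclear whether the surveyed eigenvalues force many unstable modes, or any.

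The difficulty comes from one scalar. Normalization reads the radial part of a perturbation and feeds it back into every singular value. A single feedback loop can move all the poles of a linear system, and here the curvature can play the role of the controller. Moving many poles, however, requires a precisely tuned gain. That gain is the curvature along the proposal. A slight change in it returns almost every mode to the side predicted by a self-adjoint operator.

**Contributions.**

- **Every spectrum occurs.** We determine all spectra of $\alpha RH$ over $H\succ0$ at a regular proposal. The sign of the determinant is the only constraint (Theorem 1). A proposal with any number of negative derivative eigenvalues can belong to an attracting fixed point.
- **A sharp approximate law of inertia.** For every $H\succeq0$ and most radial gains, a self-adjoint operator counts the unstable modes up to an explicit, dimension-free error (Theorem 4). Muon attains this error up to a constant (Theorem 7). We also find exactly how much gain tolerance a hidden instability leaves (Theorem 8).
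- **Inversions become modes.** Pairs of singular values reversed by the polynomial give modes beyond the lower edge, one for one, up to this error and the number of weakly curved directions (Corollary 5).

**Related work.** The closest results are Proposition 2 and Corollary 5 of Anonymous (2026). The first decides when some curvature gives one negative mode. The second counts signs at isotropic proposals. We know of no earlier count at a general proposal. Other work extends the Edge of Stability (Cohen et al., 2021) to non-Euclidean descent and Muon (Islamov et al., 2026; Zaika & Shumaylov, 2026; Chen et al., 2026), or studies finite Newton–Schulz steps on quadratics (Gonon et al., 2026; Shulgin et al., 2026).

Our tools have classical sources. Unconstrained rank-one perturbations can assign spectra (Krupnik, 1992), and Furtado & Johnson (2001) study spectra under complex congruence. Theorem 1 is a counterpart with real curvature and a possibly singular $R$. Theorem 4 combines averaging over a coupling constant (Simon & Wolff, 1986) with Littlewood's zero counting lemma (Titchmarsh, 1986, §9.9). Determinant comparisons for randomly perturbed matrices appear in Davies & Hager (2009) and O'Rourke & Wood (2021). Here only one scalar varies, and no least singular value bound is needed. Theorem 7 uses geometric nodes in the manner of Newman (1964). Theorem 8 adapts the conformal solution of the gain margin problem (Khargonekar & Tannenbaum, 1985).

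## 2 Practical Muon and Its Modes

For an $m\times n$ weight $W$ with gradient $G$ and momentum $M$, one update is

$$M^+=\beta M+(1-\beta)G,\qquad P=\beta M^++(1-\beta)G,\qquad W^+=(1-d)W-\alpha\Psi(P).$$

We assume $\alpha>0$, $0\le\beta<1$, $0<d=\alpha\lambda_{\rm wd}\le1/2$, $p=\min(m,n)\ge2$, and $P\ne0$.

Set $\nu=\|P\|_F+\delta$, and let $s_1,\dots,s_p$ be the singular values of $P/\nu$. The map $\Psi$ keeps the singular vectors and outputs singular values $\chi g(s_i)$, where

$$\chi=\sqrt{\max(1,m/n)},\qquad g=\phi^{\circ5},\qquad \phi(x)=3.4445x-4.7750x^3+2.0315x^5.$$

The reference code has $\delta=10^{-7}$. PyTorch has $\delta=0$ above its clamp threshold.

**The derivative.** We treat matrices as vectors with the Frobenius inner product. With $u=P/\|P\|_F$,

$$R=\mathrm D\Psi(P)=D\Big(I-\frac{\|P\|_F}{\nu}\,uu^\top\Big). \tag{1}$$

The operator $D$ is self-adjoint. Its eigenvalues are $\chi/\nu$ times

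$$g'(s_i),\qquad \frac{g(s_i)-g(s_j)}{s_i-s_j},\qquad \frac{g(s_i)+g(s_j)}{s_i+s_j},\qquad \frac{g(s_i)}{s_i}, \tag{2}$$

with quotients extended by continuity (Noferini, 2017; Anonymous, 2026, Appendix C). The four families are the diagonal, symmetric pair, rotational pair, and rectangular directions. The last two have positive eigenvalues, and $u$ lies in the first.

We call a pair $i<j$ an *inversion* if its symmetric eigenvalue is negative. For $s_i\neq s_j$, this means that $g$ reverses their order.

For $B$ matrices, $R$ is block diagonal and $H$ may couple all $N$ weight coordinates. Let $\mathcal P$ be the $B$-dimensional span of the blockwise proposals. By (1), the compression $S$ of $R$ to $\mathcal P^\perp$ is self-adjoint. Write $\mathrm{Inv}$ for the total number of inversions, and $\mathrm{Inv}(a)$ for the number whose eigenvalue is at most $-a$.

**The two edges.** Let $K=\alpha RH$, and let $A$ be the Jacobian of the update in $(W,M)$. Anonymous (2026, Theorem 1) proves

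$$\det(\mu I-A)=\det\big((\mu-\beta)(\mu-1+d)I+(1-\beta)((1+\beta)\mu-\beta)K\big). \tag{3}$$

Each eigenvalue $\kappa$ of $K$, or *mode*, therefore gives two multipliers $\mu$. We call it stable if both lie in the open unit disk, and unstable otherwise. A real mode is stable exactly when

$$-d<\kappa<U,\qquad U=\frac{(1+\beta)(2-d)}{(1-\beta)(1+2\beta)}.$$

We say that a real or complex mode is *beyond the lower edge* if $\operatorname{Re}\kappa<-d$. Every such mode grows (Lemma 9). All counts use algebraic multiplicity.

## 3 Counting the Modes

We first show that $R$ alone determines almost nothing about the spectrum of $K$. We then construct a self-adjoint reference and compare the two counts. Finally, we show that the comparison is sharp.

### 3.1 One Proposal Can Have Any Spectrum

Consider one matrix. Call $P$ *regular* if $S$ is invertible and $R$ is not self-adjoint. Both conditions hold for almost every $P$ (Lemma 10). When $\delta>0$, we also require at least one inversion.

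**Theorem 1 (All spectra under positive definite curvature).** *Let $P$ be regular. A conjugation-closed list of $N$ complex numbers is the spectrum of $\alpha RH$ for some $H\succ0$ if and only if its product has the same sign as $\det R$, with $\operatorname{sgn}0=0$. For $\delta=0$, the condition is that the list contains zero.*

**Corollary 2 (Three fixed points with the same proposal).** *Let $P$ be regular. Each of the following occurs at a fixed point with proposal $P$ on some strongly convex quadratic loss:*

1. *The fixed point is locally exponentially stable.*
2. *There are $N-1$ real modes beyond the lower edge.*
3. *The fixed point is unstable, although every real mode lies strictly between the edges.*

Negative eigenvalues of $R$ therefore do not force instability, even when the curvature is positive in every direction. A search restricted to real modes can also miss an instability. Appendix B gives the proofs.

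### 3.2 A Self-Adjoint Reference Counts Inversions

Now allow $B$ matrices and any $H\succeq0$. Define $H_0$ by minimizing over the radial directions:

$$\langle x,H_0x\rangle=\min_{v\in\mathcal P}\langle x+v,H(x+v)\rangle.$$

This is the shorted operator of Anderson (1971). If $H=J^\top J$ and $Q$ is the orthogonal projector onto $J\mathcal P$, then $H_0=J^\top(I-Q)J$. Thus $H_0$ vanishes on $\mathcal P$, and $H-H_0$ is positive semidefinite of rank at most $B$. For a *radial gain* $t\ge0$, set

$$H_t=H_0+t(H-H_0),\qquad K_t=\alpha RH_t.$$

The original operator is $K_1$. If $|t-1|\le\varepsilon$, then $(1-\varepsilon)H\preceq H_t\preceq(1+\varepsilon)H$.

The operator $K_0$ has the same characteristic polynomial as

$$Z=\alpha H_0^{1/2}RH_0^{1/2}.$$

The range of $H_0^{1/2}$ lies in $\mathcal P^\perp$, so $Z$ is self-adjoint. Let $n_0(x)$ count its eigenvalues that are at most $x$. Let $n_H(h)$ count the eigenvalues of $H$ below $h$.

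**Proposition 3 (The reference count).** *For all $a,h>0$,*

$$n_0(-\alpha ah)\ge\mathrm{Inv}(a)-n_H(h).$$

*The operator $Z$ has at most $\mathrm{Inv}+\sum_bp_b$ negative eigenvalues.*

### 3.3 The Count Survives for Most Radial Gains

Let $N_-(t)$ be the number of modes of $K_t$ beyond the lower edge.

**Theorem 4 (Approximate law of inertia).** *Let $H\succeq0$, $L\ge\alpha\|R\|\|H\|$, $0<\eta\le\min(L,1/2)$, and $0<\varepsilon\le1$. Define*

$$\Lambda=\log\frac{16L}{\eta},\qquad \mathcal E=\frac{4B}{\pi^2}\,\Lambda\Big(\Lambda+\log\frac{25}{\varepsilon}\Big).$$

*(a) For all $t\in[0,2]$ outside a set of measure at most $2\varepsilon$,*

$$n_0(-d-\eta)-\mathcal E\;\le\;N_-(t)\;\le\;n_0(-d+\eta)+\mathcal E. \tag{4}$$

*(b) For all $t\in[0,2]$ outside a set of measure at most $4\varepsilon$, the numbers of unstable modes of $K_t$ and $K_0$ differ by at most $C_\beta\mathcal E$ plus the number of eigenvalues of $Z$ within $\eta$ of an edge. The constant $C_\beta$ depends only on $\beta$.*

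The theorem allows singular curvature, repeated eigenvalues, and either normalization rule. Part (b) includes complex modes. It says that the two real edges account for all but a polylogarithmic number of instabilities.

Taking $\eta=d/2$ and $a=2\lambda_{\rm wd}/h$, so that $\alpha ah=2d$, we can combine (4) with Proposition 3.

**Corollary 5 (Inversions become modes).** *Take $\eta=d/2$ in Theorem 4. Outside the exceptional set of part (a), for every $h>0$,*

$$\mathrm{Inv}(2\lambda_{\rm wd}/h)-n_H(h)-\mathcal E\;\le\;N_-(t)\;\le\;\mathrm{Inv}+\sum_bp_b+\mathcal E.$$

This restricts the singular values of robustly stable states. Suppose $H\succeq hI$ and the Jacobian is stable for a set of gains in $[0,2]$ of measure greater than $2\varepsilon$. Suppose also that $k$ normalized singular values of one proposal lie in an interval on which $\chi g'/\nu\le-2\lambda_{\rm wd}/h$. All their pairs are counted by $\mathrm{Inv}(2\lambda_{\rm wd}/h)$, so

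$$k\le1+\sqrt{2\mathcal E}.$$

The steeply decreasing parts of $g$ must be nearly empty, whatever the width.

For a given $H$, the value $t=1$ can be exceptional, as Theorem 1 requires. Sampling noise removes this possibility with high probability.

**Corollary 6 (Sampled curvature).** *Fix the proposals. Let $H=T^{-1}\sum_{i=1}^Tj_ij_i^\top$, where $T\ge B$ and the $j_i$ are independent centered Gaussians with any common covariance $\Sigma\succ0$. Put $k=B(T+N-B)$. With probability at least $1-2\varepsilon\sqrt k-2e^{-k/11}$, inequality (4) holds at $t=1$ with $L=\max\{\eta,2\alpha\|R\|\|H\|\}$.*

### 3.4 The Error Term Is Sharp

A self-adjoint perturbation of rank $B$ changes an eigenvalue count by at most $B$. For Muon, both logarithmic terms in $\mathcal E$ are needed.

**Theorem 7 (Matching lower bound).** *Let $\delta=0$, and let $P$ be regular with $m\le n$. There is $C=C(P,\alpha)$ with the following property. For all integers $\ell\ge3$ and $0\le j\le e^\ell$, after appending zero columns to $P$, there is $H\succ0$ such that*

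$$\alpha\|R\|\|H\|\le d\,e^{C\ell},\qquad n_0(-d/2)=0,$$

*and*

$$N_-(t)\ge\lfloor\ell(\ell+j)/5\rfloor\qquad\text{whenever }|t-1|<7^{-j}/2.$$

For these examples, take $\eta=d/2$ and $\varepsilon=7^{-j}/4$. The right side of (4) is then $O(\ell(\ell+j))$, and direct sums supply the factor $B$. Hence the order of $\mathcal E$ is optimal throughout a range $\log(1/\varepsilon)\le(L/\eta)^c$ with $c>0$.

### 3.5 How Much Instability Normalization Can Hide

Weighting each mode by its growth rate removes the dependence on $L$. Let $A_t$ be the state Jacobian with curvature $H_t$, and set

$$\Gamma(t)=\sum_{\mu\in\operatorname{spec}A_t}\log\max(1,|\mu|).$$

The value $\Gamma(0)$ is determined by the real spectrum of $Z$.

**Theorem 8 (Exact gain tolerance).** *For $H\succeq0$ and $0<\varepsilon<1$,*

$$\max_{|t-1|\le\varepsilon}\Gamma(t)\ge\Gamma(0)-B\operatorname{arcosh}(1/\varepsilon).$$

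*In particular, stability for all $|t-1|\le\varepsilon$ requires*

$$\varepsilon\le\operatorname{sech}(\Gamma(0)/B).$$

*This is sharp for one matrix. Let $P$ be as in Theorem 7. Prescribe distinct $\lambda_1,\dots,\lambda_k<-d$, where $k\ge1$ is at most the number of negative eigenvalues of $S$. Let $\Gamma_0$ be their total growth rate, and let $0<\varepsilon<\operatorname{sech}\Gamma_0$. After appending zero columns, some $H\succ0$ makes these the only unstable modes of $K_0$, while $A_t$ is stable for all $|t-1|\le\varepsilon$.*

For example, one matrix can hide a thousand reference modes with multipliers at least $1.01$ only if its radial gain is tuned to better than $10^{-4}$.

## 4 What the Language Model Survey Measures

This section uses the measurements of Anonymous (2026, Table 5). We run no new experiments.

**A rank correlation.** By (1) and (2), the number of negative eigenvalues of $R$ lies between $\mathrm{Inv}$ and $\mathrm{Inv}+\sum_bp_b$. A surveyed layer of width $p$ has four matrices, $12p^2$ coordinates, and $2p(p-1)$ singular value pairs. Let $\tau$ be Kendall's rank correlation between $s_i$ and $g(s_i)$, averaged over the matrices. In the absence of ties, $\mathrm{Inv}=(1-\tau)p(p-1)$. The negative fraction is therefore

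$$\frac{1-\tau}{12}+O(1/p).$$

At step 2000, the reported fractions range from 7.197% to 7.926% across five model sizes. Up to the $O(1/p)$ term and the survey's counting tolerance, they correspond to $\tau$ between $0.05$ and $0.14$. The five steps leave almost no correlation between the input and output orders.

**The size of the error.** The 58M entry implies more than 61,000 inversions per sampled matrix on average. For illustration, take $L/\eta=10^{10}$ and $\varepsilon=10^{-6}$. Then $\mathcal E/B<450$, which is under one percent of that number. How many inversions reach the edge still depends on their slopes and on the small eigenvalues of $H$, which were not reported.

The reference count can be computed by symmetric methods. For a Gauss–Newton matrix $H=J^\top J$, the nonzero eigenvalues of $Z$ are those of the symmetric operator $\alpha(I-Q)JRJ^\top(I-Q)$.

## 5 Conclusion

Frobenius normalization leaves only the determinant sign from Sylvester's law. For most radial gains, however, a self-adjoint operator counts Muon's unstable modes up to a sharp polylogarithmic error. Under sufficiently strong curvature, the number beyond the lower edge is essentially the number of singular value pairs that the polynomial reverses.

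These results concern one Jacobian under positive semidefinite curvature. They do not cover indefinite Hessians or products of Jacobians along a training run.

## Guide to the Appendix

Appendix A records the shape of the stable region. Appendix B constructs curvature with a prescribed characteristic polynomial, which is used for Theorems 1, 7, and 8. Appendices C and D prove the counting results. Appendices E and F prove the two sharpness theorems.

## A The Stable Region

**Lemma 9.**

1. *If $\operatorname{Re}\kappa<-d$, one multiplier has modulus greater than one.*
2. *Each unstable $\kappa$ has exactly one multiplier $\mu(\kappa)$ with $|\mu|\ge1$. This function is analytic near the unstable set, and the stable set is connected.*
3. *There is $\theta=\theta(\beta)\in(0,\pi/4]$ with two properties. If $|\arg(\kappa+d)|<\theta$ and $|\arg(U-\kappa)|<\theta$, then $\kappa$ is stable. If $|\arg(\kappa-U)|<\theta$, then $\kappa$ is unstable.*

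*Proof.* Put $c_1=\beta(1-\beta d)$ and $c_2=\beta/(1+\beta)$. Since $d\le1/2$, we have $0\le c_2\le c_1<1$. The scalar equation in (3) can be written as

$$(\mu-1)(\mu-c_1)+(1-\beta^2)(\kappa+d)(\mu-c_2)=0. \tag{5}$$

If $|\mu|=1$, then

$$(1-\beta^2)\operatorname{Re}(\kappa+d)=(1-\operatorname{Re}\mu)\Big(1+\frac{(c_1-c_2)(1+c_2)}{|\mu-c_2|^2}\Big)\ge0.$$

No root can therefore cross the unit circle in the half-plane $\operatorname{Re}\kappa<-d$. The sum of the roots diverges as $|\kappa|\to\infty$. This proves part 1.

Evaluating (5) at $c_2$ shows that its roots satisfy

$$(\mu-c_2)(\mu'-c_2)=(1-c_2)(c_1-c_2).$$

If $|\mu|\ge1$, then $|\mu'|\le c_1<1$. The outer root is thus unique and simple, hence analytic. The map $\mu\mapsto\kappa$ embeds the closed disk $\{|\mu|\ge1\}\cup\{\infty\}$ in the sphere. The complement of an embedded closed disk is connected. This proves part 2.

At the edges, $\mu=\pm1$ and

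$$\frac{d\mu}{d\kappa}=-\frac{(1-\beta^2)(\mu-c_2)}{\mu-\mu'}<0.$$

Consider $\kappa$ in a small disk around an edge and within angle $\pi/4$ of the real axis. By first-order expansion, it is stable exactly when its real part lies between the edges. Every sufficiently large $\kappa$ is unstable. On the remaining compact part of the real axis, the larger root has modulus different from one. Continuity now gives $\theta$. The estimates are uniform on the compact range $0\le d\le1/2$. □

## B Proofs of Theorem 1 and Corollary 2

### B.1 Regular Proposals

**Lemma 10.** *For almost every $P$, the compression $S$ is invertible and $R$ is not self-adjoint.*

*Proof.* Let $\Pi=I-uu^\top$. The two conditions fail on the zero sets of $\det(\Pi D\Pi+uu^\top)$ and $\|\Pi Du\|^2$. Both functions are real analytic on the connected set $P\ne0$. It suffices to show that neither vanishes identically.

At a rank-one proposal, every eigenvalue of $S$ is $\chi/\nu$ times $g'(0)$ or $g(s_1)/s_1$. These are positive.

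We have $\Pi Du\ne0$ whenever $g'(s_1)\ne g'(s_2)$ for two positive singular values. The points $1,\phi(1),\dots,\phi^{\circ4}(1)$ lie in $[0.69,1.12]$, where $|\phi'|<2$. Hence $|g'(1)|<32<g'(0)$. Take $s_1$ near one and $s_2>0$ near zero. □

When $m\le n$, appending zero columns replaces $R$ by $R\oplus R_+$. Here $R_+$ is self-adjoint, with the positive eigenvalues $g(s_i)/(\nu s_i)$. Each column adds $m$ of them, and regularity is preserved.

### B.2 Prescribing the Characteristic Polynomial

**Lemma 11.** *Let $P$ be regular. Let $\lambda_1,\dots,\lambda_{N-1}$ be nonzero reals, with as many negative entries as $S$ has negative eigenvalues. Let $\rho_0,\dots,\rho_{N-1}$ be reals with*

$$\operatorname{sgn}\Big(-\rho_0\prod_i\lambda_i\Big)=\operatorname{sgn}\det R.$$

*There is $H\succ0$ such that, for all $t\ge0$,*

$$\det(z-K_t)=z\prod_i(z-\lambda_i)\Big(1+\frac{t\rho_0}{z}+t\sum_i\frac{\rho_i}{z-\lambda_i}\Big). \tag{6}$$

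*If $\delta=0$ and $m\le n$, we can arrange*

$$\|H\|\le C\big(\max_i|\lambda_i|+N\max_i|\rho_i|\big).$$

*The constant depends on $P$ and $\alpha$, and is unchanged by appending zero columns.*

*Proof.* Write $q(x,y)=\alpha\langle x,Ry\rangle$. This form is symmetric and nondegenerate on $u^\perp$. Put $e_0=u-S^{-1}\Pi Ru$, so that $q(x,e_0)=0$ for $x\in u^\perp$. Define

$$a=q(e_0,e_0),\qquad w(y)=q(e_0,y)\quad(y\in u^\perp).$$

The functional $w$ is nonzero, since otherwise $q$ would be symmetric. The form is block triangular, so $\operatorname{sgn}\det R=\operatorname{sgn}(a\prod_i\lambda_i)$. Hence $\operatorname{sgn}\rho_0=-\operatorname{sgn}a$.

*Choice of basis.* Scale an orthonormal eigenbasis of $S$ to obtain vectors $f_i$ with $q(f_i,f_j)=\delta_{ij}\operatorname{sgn}\lambda_i$. Let $\omega_i=w(f_i)$, and let $\Omega>0$ be the norm of this initial vector $\omega$. Orthogonal changes within each sign group preserve the relations for $q$. So do hyperbolic rotations between the groups.

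If both groups are present, concentrate $\omega$ on one vector from each, with values $x,y\ge0$. A hyperbolic rotation with parameter $s\ge1$ changes these values to $x\cosh s+y\sinh s$ and $x\sinh s+y\cosh s$. Both are at least $\Omega\sinh s$. Spreading them evenly within their groups gives

$$|\omega_i|\ge\Omega\sinh(s)/\sqrt N\qquad\text{for all }i.$$

If only one group is present, spreading alone gives $|\omega_i|\ge\Omega/\sqrt N$.

We can now choose $c>0$ and the basis so that

$$-ca=\rho_0,\qquad \omega_i^2\ge4|\rho_i|/c\quad(i\ge1). \tag{7}$$

If $a=0$, take $c$ large. If $a\ne0$, the first equation fixes $c$. In that case $\delta>0$, so $S$ has an inversion as well as a positive rotational direction. Both groups are present, and we take $s$ large.

*Choice of curvature.* Put $e_i=\sqrt{|\lambda_i|}\,f_i$ and $w_i=w(e_i)$. By (7), each equation

$$b_i(w_i-\lambda_ib_i)=\rho_i/c$$

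has a real solution with $\sqrt{|\lambda_i|}\,|b_i|\le2|\omega_i|$. Define

$$v=e_0-\sum_{i\ge1}b_ie_i,\qquad H=\sum_{i\ge1}e_ie_i^\top+c\,vv^\top.$$

Since $\langle v,u\rangle=1$, we have $H\succ0$ and $H_0=\sum_{i\ge1}e_ie_i^\top$. Thus $H_t=FF^\top$ with $F=(\sqrt{tc}\,v,e_1,\dots,e_{N-1})$. The operator $K_t$ has the same characteristic polynomial as $\alpha F^\top RF$. The entries of this matrix follow from

$$q(v,v)=a-\sum_{i\ge1}\frac{\rho_i}{c},\qquad q(v,e_i)=w_i-\lambda_ib_i,\qquad q(e_i,v)=-\lambda_ib_i,\qquad q(e_i,e_j)=\lambda_i\delta_{ij}.$$

A Schur complement gives

$$\frac{\det(z-K_t)}{\prod_i(z-\lambda_i)}=z-tca+t\sum_{i\ge1}\rho_i\Big(1+\frac{\lambda_i}{z-\lambda_i}\Big),$$

which is (6).

*Norm bound.* For $\delta=0$, we have $e_0=u$ and $a=0$, so we may take $s=1$. Under padding, $\Omega$ is unchanged and the eigenvalues of $S$ stay in a fixed finite set of nonzero numbers. The matrix $(f_1,\dots,f_{N-1})$ and the vector $\omega$ therefore have uniformly bounded norms. So does $v$. Taking $c=4N\max_i|\rho_i|/\Omega^2+\max_i|\lambda_i|$ gives the bound. □

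*Proof of Theorem 1.* Necessity follows from $\det H>0$. For sufficiency, let $\psi$ be the real monic polynomial with the prescribed roots. Choose distinct $\lambda_i$ with the required signs and expand

$$\frac{\psi(z)}{z\prod_i(z-\lambda_i)}=1+\frac{\rho_0}{z}+\sum_i\frac{\rho_i}{z-\lambda_i}.$$

The product of the prescribed roots is $-\rho_0\prod_i\lambda_i$. Apply Lemma 11 at $t=1$. □

*Proof of Corollary 2.* Choose $N-1$ eigenvalues as follows. In case 1 they lie in $(0,U)$. In case 2 they lie below $-d$. In case 3 they are $-2d\pm i$ together with points of $(0,U)$. Choose the last eigenvalue in $(-d,d)$ to give the correct determinant sign, and take $H$ from Theorem 1. Set $W_\star=-\Psi(P)/\lambda_{\rm wd}$ and

$$\mathcal L(W)=\langle P,W-W_\star\rangle+\tfrac12\langle W-W_\star,H(W-W_\star)\rangle.$$

Then $(W_\star,P)$ is a fixed point with proposal $P$. The update is smooth there, so the claims follow from (3), Lemma 9, and linearization. □

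## C Proof of Proposition 3

Let $\mathcal V$ be the span of the symmetric pair directions counted by $\mathrm{Inv}(a)$. It lies in $\mathcal P^\perp$, and $\langle x,Rx\rangle\le-a\|x\|^2$ on it.

Let $\mathcal W\subset\mathcal P^\perp$ be the spectral subspace of $H_0$ for eigenvalues at least $h$. Since $H-H_0$ has rank at most $B$, interlacing gives $\dim\mathcal W\ge N-B-n_H(h)$. Hence

$$\dim(\mathcal V\cap\mathcal W)\ge\mathrm{Inv}(a)-n_H(h).$$

Each $x$ in this intersection equals $H_0^{1/2}y$ for a unique $y\in\mathcal W$, and

$$\langle y,Zy\rangle=\alpha\langle x,Rx\rangle\le-\alpha ah\|y\|^2.$$

The min–max principle gives the first claim.

If $Z$ is negative definite on a subspace, $H_0^{1/2}$ maps that subspace injectively to one on which $D$ is negative definite. By (2), $D$ has at most $\mathrm{Inv}+\sum_bp_b$ negative eigenvalues. □

## D Proof of Theorem 4

We express the change in an eigenvalue count through the ratio

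$$f_t(z)=\frac{\det(z-K_t)}{\det(z-K_0)}.$$

Self-adjointness of $Z$ bounds this ratio from above. Averaging over $t$ bounds it from below.

### D.1 The Determinant Ratio

**Lemma 12.** *For nonreal $z$, there is a $B\times B$ matrix $M(z)$, independent of $t$, such that*

$$f_t(z)=\det(I-tM(z)),\qquad \|M(z)\|\le r+r^2,\qquad r=L/|\operatorname{Im}z|.$$

*In particular, $|f_t(z)|\le(1+\sqrt2\,r)^{2B}$ for $0\le t\le2$.*

*Proof.* Write $H-H_0=YY^\top$, where $Y$ has $B$ columns. The determinant identity for low rank updates gives $M(z)=\alpha Y^\top(z-K_0)^{-1}RY$. Also,

$$(z-K_0)^{-1}=z^{-1}\big(I+\alpha RH_0^{1/2}(z-Z)^{-1}H_0^{1/2}\big).$$

Now use $\|Y\|^2\le\|H\|$, $\|H_0\|\le\|H\|$, and $\|(z-Z)^{-1}\|\le1/|\operatorname{Im}z|$. □

### D.2 A Counting Identity

Fix $x\in\mathbb R$ and $0<\theta\le\pi/2$. Put

$$\sigma_1=\frac\pi2-\theta,\qquad \sigma_2=\frac{\pi-\theta}2,\qquad \eta'=\frac{\eta}{\cos(\theta/2)},\qquad z_k(y)=x+\eta'\sin(\sigma_k+iy).$$

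Every $\kappa\in\mathbb C$ can be written as $x+\eta'\sin(a+ib)$, with a unique $a\in[-\pi/2,\pi/2]$. Define $\varphi(\kappa)$ to be zero for $a\le\sigma_1$, one for $a\ge\sigma_2$, and linear in $a$ between them. The formula $\sin(a+ib)=\sin a\cosh b+i\cos a\sinh b$ shows that

$$\varphi(\kappa)>0\ \Longrightarrow\ |\arg(\kappa-x)|<\theta,\qquad\qquad \varphi=1\ \text{ on }[x+\eta,\infty). \tag{8}$$

**Lemma 13.**

$$\sum_{\kappa\in\operatorname{spec}K_t}\varphi(\kappa)-\sum_{\lambda\in\operatorname{spec}K_0}\varphi(\lambda)=\frac1{\pi\theta}\int_{\mathbb R}\big(\log|f_t(z_1(y))|-\log|f_t(z_2(y))|\big)\,dy.$$

*Proof.* For real $c$ with $|c|\le2\pi$, we have

$$\log\Big|2\sin\frac{c+iy}2\Big|=\frac{|y|}2+\log|1-e^{ic-|y|}|,$$

and

$$\mathcal J(c):=\int_{\mathbb R}\log|1-e^{ic-|y|}|\,dy=-2\sum_{k\ge1}\frac{\cos kc}{k^2}=-\frac{\pi^2}3+\pi|c|-\frac{c^2}2.$$

Apply these formulas to

$$\sin\zeta-\sin\omega=2\sin\frac{\zeta-\omega}2\,\sin\frac{\zeta+\omega+\pi}2,\qquad \zeta=\sigma+iy,\quad\omega=a+ib.$$

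The terms $|y\pm b|/2$ do not depend on $\sigma$. The two integrable terms contribute

$$\mathcal J(\sigma-a)+\mathcal J(\sigma+a+\pi)=\pi|\sigma-a|-\sigma^2-a^2-\pi^2/6.$$

Since $|\sigma_1-a|-|\sigma_2-a|=\frac\theta2(2\varphi(\kappa)-1)$, it follows that

$$\int_{\mathbb R}\log\Big|\frac{z_1(y)-\kappa}{z_2(y)-\kappa}\Big|\,dy=\pi\theta\,\varphi(\kappa)+\text{const},$$

where the constant is independent of $\kappa$. Sum over the $N$ eigenvalues of each operator and subtract. □

The two terms in Lemma 13 are separately integrable. Their singularities are logarithmic, $f_t=1+O(1/z)$ at infinity, and $|z_k(y)|$ grows exponentially.

### D.3 Counting in a Sector

**Proposition 14.** *Under the assumptions of Theorem 4, put*

$$\Lambda_\theta=\log\frac{16L}{\eta\tan(\theta/2)},\qquad \mathcal E_\theta=\frac{2B}{\pi\theta}\,\Lambda_\theta\Big(\Lambda_\theta+\log\frac{25}\varepsilon\Big).$$

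*For all $t\in[0,2]$ outside a set of measure at most $\varepsilon$,*

$$\#\{\kappa\in\operatorname{spec}K_t:|\arg(\kappa-x)|<\theta\}\ge\#\{\lambda\in\operatorname{spec}K_0:\lambda\ge x+\eta\}-\mathcal E_\theta.$$

*The same statement holds with $\arg(x-\kappa)$ and $\lambda\le x-\eta$.*

*Proof.* Write $\ell=\Lambda_\theta\ge\log16$ and $\tilde\eta=\eta\tan(\theta/2)$. On the two curves,

$$|\operatorname{Im}z_2(y)|=\tilde\eta\,|\sinh y|,\qquad |\operatorname{Im}z_1(y)|\ge\sqrt2\,\tilde\eta\,|\sinh y|.$$

*Upper bound on the second curve.* We have $2\sqrt2L/\tilde\eta\le e^{\ell-1.7}$. For $y>0$, this gives

$$1+\frac{\sqrt2L}{\tilde\eta\sinh y}\le\frac{1+e^{\ell-1.7-y}}{1-e^{-2y}}.$$

The logarithm of the right side has integral at most $(\ell-1.7)^2/2+\pi^2/6+\pi^2/12$ over $(0,\infty)$. By Lemma 12, every $t\in[0,2]$ satisfies

$$\int_{\mathbb R}\log|f_t(z_2(y))|\,dy\le B\big(2(\ell-1.7)^2+\pi^2\big)\le2B\ell^2. \tag{9}$$

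*The tails of the first curve.* For $|y|\ge\ell$, Lemma 12 has $r\le e^{\ell-|y|}/11$. Hence $\|tM\|\le e^{\ell-|y|}/5$, and

$$\log|f_t(z_1(y))|\ge-Be^{\ell-|y|}/4.$$

The two tails contribute at least $-B/2$.

*The middle of the first curve.* Let $\mathcal T\subset[0,2]$ be any set of measure $\varepsilon$. For every complex $m$,

$$\frac1\varepsilon\int_{\mathcal T}\log|1-tm|\,dt\ge-\log\frac{8e}\varepsilon. \tag{10}$$

If $|m|\le1/4$, this follows from $|1-tm|\ge1/2$. Otherwise $|1-tm|\ge|t-\operatorname{Re}(1/m)|/4$. The average of $\log|t-c|$ over a set of measure $\varepsilon$ is smallest on the interval centered at $c$. There it equals $\log(\varepsilon/2)-1$, which proves (10).

Apply (10) to the $B$ eigenvalues of $M(z_1(y))$ for $0<|y|<\ell$, and add the tails. Lemma 12 supplies an integrable upper bound, so we may exchange the integrals:

$$\frac1\varepsilon\int_{\mathcal T}\int_{\mathbb R}\log|f_t(z_1(y))|\,dy\,dt\ge-2B\ell\log\frac{8e}\varepsilon-\frac B2>-2B\ell\log\frac{25}\varepsilon.$$

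Since $\mathcal T$ was arbitrary, the set of gains at which

$$\int_{\mathbb R}\log|f_t(z_1(y))|\,dy<-2B\ell\log(25/\varepsilon)$$

has measure less than $\varepsilon$. For every other gain, combine (8), (9), and Lemma 13.

For the reflected statement, replace $R$ by $-R$ and $x$ by $-x$. The proof used only the norm bound and the self-adjointness of $Z$. □

### D.4 Completing the Proof

For part (a), take $x=-d$ and $\theta=\pi/2$, so that $\mathcal E_\theta=\mathcal E$. The left half-plane gives the lower bound in (4). The right half-plane contains at least $N-n_0(-d+\eta)-\mathcal E$ modes, which gives the upper bound.

For part (b), take $\theta$ from Lemma 9. Apply Proposition 14 in both directions at each edge. The two outward sectors are disjoint and unstable. Hence $K_t$ has at least

$$\#\{\lambda\le-d-\eta\}+\#\{\lambda\ge U+\eta\}-2\mathcal E_\theta$$

unstable modes, where $\lambda$ ranges over $\operatorname{spec}K_0$. An unstable mode must miss at least one of the two inward sectors. Hence there are at most

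$$\#\{\lambda<-d+\eta\}+\#\{\lambda>U-\eta\}+2\mathcal E_\theta$$

unstable modes. The two sets in this bound are disjoint because $\eta\le1/2$ and $U\ge3/2$. Finally, $2\mathcal E_\theta\le C_\beta\mathcal E$. □

### D.5 Proof of Corollary 6

Write $H=\Sigma^{1/2}G^\top G\Sigma^{1/2}/T$, where $G$ is a standard Gaussian $T\times N$ matrix. Choose orthonormal coordinates whose first $B$ vectors span $\Sigma^{1/2}\mathcal P$, and split $G=(G_1,G_2)$ accordingly. Let $G_1=Q_1T_1$ be the QR decomposition with positive diagonal, and put $X=(T_1,Q_1^\top G_2)$. Then

$$H-H_0=\Sigma^{1/2}X^\top X\Sigma^{1/2}/T,$$

and $H_0$ depends only on $(I-Q_1Q_1^\top)G_2$.

By the Bartlett decomposition, the nonzero entries of $X$ are independent chi and standard normal variables, independent of $H_0$. Their joint density is a homogeneous function times $e^{-\|X\|_F^2/2}$. Therefore $t_*=\|X\|_F^2/k$ has law $\chi_k^2/k$ and is independent of

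$$\bar H=H_0+(H-H_0)/t_*.$$

Moreover, $\bar H_0=H_0$ and $\bar H_{t_*}=H$.

Condition on $\bar H$ and apply Theorem 4(a) to it. By Stirling's formula, the density of $t_*$ is at most $k/(2\sqrt{\pi(k-2)})\le\sqrt k$. The exceptional set thus has probability at most $2\varepsilon\sqrt k$. Chernoff's bound gives $t_*\in[1/2,2]$ except with probability $2e^{-k/11}$. On that event $\|\bar H\|\le2\|H\|$, and $\mathcal E$ is increasing in $L$. □

## E Proof of Theorem 7

We construct a rational function with many poles in a half-plane, controlled residues, and a lower bound throughout that half-plane. Lemma 11 then turns it into curvature.

Use the coordinate $\zeta=1+z/d$, in which the lower edge is the imaginary axis. Put

$$k=\lfloor\ell(\ell+j)/5\rfloor,\qquad x_i=e^{i\ell/k}\quad(1\le i\le k),\qquad b=3ke^\ell,\qquad \psi(\zeta)=\frac{\zeta-3b}{\zeta+b}.$$

With $T_j$ the Chebyshev polynomial, define

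$$F(\zeta)=\frac1{T_j(\psi(\zeta))}\prod_{i=1}^k\frac{\zeta+x_i}{\zeta-x_i}.$$

Then $F(\infty)=1$. Its poles are the $x_i$ and the $j$ points where $T_j(\psi)=0$. The latter satisfy $\zeta>b$ and $\zeta+b\le8bj^2$, since $1-\cos(\pi/(2j))\ge1/(2j^2)$. All $k+j$ poles are simple, real, and greater than one.

**Residues at the geometric poles.** We have $\psi(x_i)\le-2$, so $|T_j(\psi(x_i))|\ge e^j/2$. Also,

$$\sum_{i'\ne i}\log\Big|\frac{x_i+x_{i'}}{x_i-x_{i'}}\Big|\le2\sum_{r\ge1}\log\coth\frac{r\ell}{2k}\le\frac{2k}\ell\int_0^\infty\log\coth\frac y2\,dy=\frac{\pi^2k}{2\ell}\le\ell+j.$$

Each residue therefore has modulus at most $2e^{-j}\cdot2e^\ell\cdot e^{\ell+j}=4e^{2\ell}$.

**Residues at the Chebyshev poles.** At a zero of $T_j$, we have $|T_j'|\ge j$. Moreover, $1/\psi'=(\zeta+b)^2/(4b)\le16bj^4$. The product in $F$ is at most $((3k+1)/(3k-1))^k\le e$. These residues are thus at most $16ebj^3$ in modulus.

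Since $j\le e^\ell$, the number of poles, their positions, and their residues are all at most $e^{O(\ell)}$.

**The curvature.** Append $k+j$ zero columns to $P$. In Lemma 11, use the poles and residues of $F(1+z/d)$, together with $\rho_0=0$. These poles are positive. Complete the list with values $\pm d/4$ of the required signs and zero residues. We obtain $H\succ0$ with

$$\alpha\|R\|\|H\|\le de^{C\ell},\qquad n_0(-d/2)=0,\qquad f_t=1-t+tF.$$

**The modes.** If $\operatorname{Re}\zeta\ge0$, the product in $F$ has modulus at least one and $|\psi|\le3$. The Chebyshev recurrence gives $|T_j(\psi)|\le7^j$, so $|F|\ge7^{-j}$. For $|t-1|<7^{-j}/2$, it follows that $|tF|>|1-t|$ on this half-plane.

The function $f_t$ has $k+j$ poles and equals one at infinity. It therefore has $k+j$ zeros, all with $\operatorname{Re}z<-d$. They are eigenvalues of $K_t$. □

## F Proof of Theorem 8

Put $a=e^{-\operatorname{arcosh}(1/\varepsilon)}\in(0,1)$ and

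$$t(\xi)=1-\frac\varepsilon2\Big(\xi+\frac1\xi\Big)=-\frac{\varepsilon(\xi-a)(\xi-1/a)}{2\xi}.$$

This map sends $a$ to zero. It takes a value in $[1-\varepsilon,1+\varepsilon]$ exactly when $|\xi|=1$.

### F.1 The Bound

By (3), $\det(\mu-A_t)$ is a polynomial of degree at most $B$ in $t$. Hence $\xi^B\det(\mu-A_{t(\xi)})$ is a polynomial in $\xi$. The logarithm of its modulus is subharmonic. With $\omega_a$ the Poisson measure at $a$,

$$B\log a+\log|\det(\mu-A_0)|\le\int_{|\xi|=1}\log|\det(\mu-A_{t(\xi)})|\,d\omega_a(\xi).$$

Average over $|\mu|=1$. By Jensen's formula, the average of $\log|\det(\mu-A_t)|$ is $\Gamma(t)$. This proves the inequality. Stability gives $\Gamma(t)=0$, and the bound on $\varepsilon$ follows.

### F.2 Attaining the Bound

Let $\mu_i=\mu(\lambda_i)>1$, so that $\Gamma_0=\sum_i\log\mu_i$. The assumption on $\varepsilon$ says that $ae^{\Gamma_0}<1$. Define

$$b(\mu)=a\prod_{i=1}^k\frac{\mu_i(\mu-\mu_i)}{\mu_i\mu-1},\qquad \xi=\frac{a-b}{1-ab},\qquad m=-\frac1{t(\xi)}.$$

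For $|\mu|\ge1$, we have $|b|\le ae^{\Gamma_0}<1$, and hence $|\xi|<1$. Consequently $1+sm$ has no zero there for any $s\in[1-\varepsilon,1+\varepsilon]$. The function $m$ vanishes at infinity. Its only poles in this region are simple poles at the $\mu_i$.

Let $\mathcal F$ be the set of unstable $\kappa$, together with infinity. By Lemma 9, we may regard $m$ as a meromorphic function of $\kappa$ near $\mathcal F$, with simple poles at $\lambda_1,\dots,\lambda_k$. It commutes with complex conjugation, so its residues are real.

Subtract the principal parts at these poles. The complement of $\mathcal F$ is connected and contains $U/2$. Runge's theorem therefore approximates the remainder uniformly on $\mathcal F$ by polynomials in $1/(\kappa-U/2)$. We may take real coefficients and no constant term. Each power of $1/(\kappa-U/2)$ is in turn a uniform limit of products $\prod_r(\kappa-x_r)^{-1}$ with distinct real $x_r$ near $U/2$. We obtain

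$$\tilde m(\kappa)=\sum_{i=1}^{k'}\frac{\rho_i}{\kappa-\lambda_i},\qquad \lambda_{k+1},\dots,\lambda_{k'}\in(0,U),$$

with $\tilde m-m$ as small as desired on $\mathcal F$. By compactness, $|1+sm|$ is bounded away from zero for $|s-1|\le\varepsilon$ and $\kappa\in\mathcal F$. We can thus ensure that $1+s\tilde m$ has no zero there either.

Append enough zero columns, complete the list with values $\pm d/4$ and zero residues, and apply Lemma 11. The unstable modes of $K_0$ are exactly $\lambda_1,\dots,\lambda_k$. For $|s-1|\le\varepsilon$, the poles of $1+s\tilde m$ cancel these $k$ factors in (6). Every remaining root lies outside $\mathcal F$, so $A_s$ is stable. □
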